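# Encoding polynomial optimization problems in mine production planning with a single stockpile

Claude

*Autonomous unpublished manuscript*

**Abstract.** The open pit mine production scheduling problem with a stockpile (OPMPSP+S) combines binary sequencing variables with bilinear constraints that describe mixing on the stockpile. It inherits NP-hardness from sequencing. We ask how hard it remains once the sequencing has been decided.

We show that one stockpile can encode the maximization of any rational polynomial $F$ over the box $[0,\frac12]^n$. In polynomial time we construct a mine whose optimal net present value is an affine function of $\max F$, and whose optimal material flows correspond one-to-one to the maximizers of $F$. The mine has one metal, constant capacities, any prescribed positive rational discount rate, and no grade constraints. Hence the decision version of OPMPSP+S is complete for the existential theory of the reals, even when optimal values of all binary variables are supplied. If the discount rate is part of the input, this continuous subproblem has no fully polynomial time approximation scheme unless P = NP.

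If the amounts extracted in each period are also fixed, routing the ore is still NP-hard, but the discounted processing margin then admits a fully polynomial time approximation scheme.

## 1 Introduction

A strategic plan for an open pit mine decides when each part of the pit is extracted and where its ore goes. Ore that the plant cannot take at once may be stockpiled. It then mixes with the ore already there and is later reclaimed at the average grade.

Bley, Boland, Froyland and Zuckerberg [3] formulated this problem, OPMPSP+S, as a mixed integer program with bilinear mixing constraints. They solve it to any positive tolerance by branching on the fraction of the stockpile reclaimed in each period and repairing the remaining violations with a heuristic. General purpose solvers are compared on this model in [4], and Moreno *et al.* [14] develop linear models that bound it.

Bley *et al.* point out two limits of their method. The repaired plan need not be the best plan with the same binary variables, and finitely many branchings need not enforce the mixing constraints. This leads to our question: *how hard is the problem that remains once the binary variables are known?* The NP-hardness of OPMPSP+S gives no answer, because it holds already without a stockpile, where the remaining problem is a linear program.

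The closest published results that we know concern the pooling problem. It is strongly NP-hard with one pool and many attributes (Alfaki and Haugland [2]), NP-hard with one attribute and many pools (Haugland [9]), and hard to approximate (Dey and Gupte [7]). With one pool, no bypass arcs and a bounded number of attributes or inputs, it is polynomially solvable [2,5]. The hardness results depend on bounds on product quality, without which standard pooling is a minimum cost flow problem; see the survey [11].

OPMPSP+S has no such bounds. Its constraints on total ore tonnages are linear, and mixing affects only the date at which metal is sold. Without discounting it is a mixed integer linear program.

Our main contribution is to show that this one effect can reproduce any polynomial. The resulting decision problem is complete for $\exists\mathbb R$, the class of problems reducible in polynomial time to the real solvability of polynomial equations and inequalities. This holds with one stockpile, one metal, constant capacities and any fixed positive rational discount rate. Thus adding a stockpile takes mine scheduling out of NP, unless $\mathrm{NP}=\exists\mathbb R$. We also obtain algebraic and topological universality statements in the tradition of Mnëv [13] and Abrahamsen *et al.* [1].

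The construction uses the freedom, which the binary variables leave open, to divide an aggregate between periods. We therefore also study the problem in which this freedom is removed. Table 1 summarizes the results.

| Decisions given | Exact decision problem, at any fixed positive rational discount rate | Approximating the processing margin, with the rate in the input |
|---|---|---|
| Complete extraction schedule | NP-hard (Theorem 2) | FPTAS (Theorem 3) |
| Binary variables only | $\exists\mathbb R$-complete (Corollary 8) | No FPTAS unless P = NP (Corollary 9) |

**Table 1.** Complexity with one stockpile. FPTAS stands for fully polynomial time approximation scheme. The processing margin is the net present value before mining costs.

The paper is organized as follows. Section 2 states the model and a stability property of the stockpile. Section 3 treats a fixed extraction schedule. Section 4 gives the encoding of polynomials and its consequences.

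## 2 Problem description and MINLP formulation

All data are rational. Aggregate $i\in[N]:=\{1,\dots,N\}$ has $R_i$ tonnes of rock, of which $O_i$ tonnes are ore, containing $A_i$ units of metal. We assume $A_i=0$ if $O_i=0$. Its set of immediate predecessors is $\mathcal P(i)$. Period $t\in[T]$ has mining capacity $M_t$, processing capacity $P_t$ and discount factor $\delta_t$, where $\delta_1\ge\dots\ge\delta_T>0$.

The variable $y_{i,t}\in[0,1]$ is the fraction of aggregate $i$ mined in period $t$. Setting the binary variable $x_{i,t}$ to 1 declares the aggregate finished by the end of that period. An *extraction schedule* is a pair $(x,y)$ with

$$x_{i,t-1}\le x_{i,t},\qquad x_{i,t}\le\sum_{t'\le t}y_{i,t'}\le 1,\tag{1}$$

$$\sum_{t'\le t}y_{i,t'}\le x_{j,t}\quad\text{for }j\in\mathcal P(i),\tag{2}$$

$$\sum_i R_iy_{i,t}\le M_t.\tag{3}$$

Fractions $z^{\mathrm p}_{i,t},z^{\mathrm s}_{i,t}\ge0$ go directly to the plant and to the stockpile, and the rest is dumped:

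$$z^{\mathrm p}_{i,t}+z^{\mathrm s}_{i,t}\le y_{i,t}.\tag{4}$$

Let $h_{i,t}$ be the ore of aggregate $i$ on the stockpile at the start of period $t$. Mixing means that a common *out-fraction* $f_t\in[0,1]$ of every aggregate is reclaimed. Writing $q_{i,t}$ for the ore processed, we require

$$h_{i,1}=0,\qquad h_{i,t+1}=(1-f_t)h_{i,t}+O_iz^{\mathrm s}_{i,t},\tag{5}$$

$$q_{i,t}=O_iz^{\mathrm p}_{i,t}+f_th_{i,t},\qquad \sum_iq_{i,t}\le P_t.\tag{6}$$

The stockpile ends empty, so we take $f_T=1$ and $z^{\mathrm s}_{i,T}=0$. A *plan* is a solution of these constraints.

With metal price $c$, processing cost $p$ and mining cost $m$, a tonne of ore has margin $v_i=cA_i/O_i-p$. We put $v_i=0$ if $O_i=0$. The objective is the net present value

$$NPV=\sum_iv_i\Psi_i-m\sum_{i,t}\delta_tR_iy_{i,t},\qquad\text{where }\Psi_i:=\sum_t\delta_tq_{i,t}.\tag{7}$$

We call the first sum the *processing margin*. This is the aggregate tracking formulation of [3], written in tonnes. It is equivalent to the formulation in total ore and metal flows [3, Proposition 3].

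We call an instance *standard with factor* $\beta\in(0,1)$ if

$$\delta_t=\beta^t,\qquad M_t=M,\qquad P_t=P,\qquad c=1,\qquad p=m=0.$$

Then $v_i$ is the grade of aggregate $i$, and the NPV equals the processing margin. The unit of metal is arbitrary, so grades may exceed 1. For standard instances we write

$$\gamma:=\beta^T(1-\beta).$$

Every discount factor, and every difference $\delta_t-\delta_{t'}$ with $t<t'$, is at least $\gamma$.

Ore stockpiled in period $s<T$ is reclaimed in period $t>s$ in the proportion $w_{s,t}=f_t\prod_{s<t'<t}(1-f_{t'})$. These proportions sum to 1. Put $\Lambda_s=\sum_{t>s}w_{s,t}\delta_t\le\delta_{s+1}$ and $\Lambda_T=0$. Then

$$\Psi_i=\sum_tO_i\big(\delta_tz^{\mathrm p}_{i,t}+\Lambda_tz^{\mathrm s}_{i,t}\big).\tag{8}$$

In a standard instance, it follows that

$$\Psi_i\le\sum_t\delta_tO_iy_{i,t}-\gamma\sum_tO_i\big(y_{i,t}-z^{\mathrm p}_{i,t}\big).\tag{9}$$

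The next lemma says that the composition of reclaimed ore depends stably on the tonnage flows, even when the stockpile is nearly empty. Its proof uses the argument of Crandall and Tartar [6] for order preserving maps. Throughout, $\|\cdot\|$ is the $\ell_1$ norm.

**Lemma 1.** *Fix a set $\mathcal I$ of aggregates. For a plan, let $h_t=(h_{i,t})_{i\in\mathcal I}$, $g_t=(O_iz^{\mathrm s}_{i,t})_{i\in\mathcal I}$ and $r_t=f_t\|h_t\|$. Use primes for a second plan, and let*

$$E=\sum_t\big(\|g_t-g'_t\|+|r_t-r'_t|\big).$$

*Then $\|h_t-h'_t\|\le E$ and $\|f_th_t-f'_th'_t\|\le2E$ for all $t$.*

*Proof.* For $r\ge0$ and $h\ge0$, let $\Gamma_r(h)=(1-r/\|h\|)_+\,h$, with $\Gamma_r(0)=0$. This map is componentwise nondecreasing in $h$, and $\|\Gamma_r(h)\|=(\|h\|-r)_+$. If $k$ is the componentwise maximum of $h$ and $h'$, then

$$\begin{aligned}\|\Gamma_r(h)-\Gamma_r(h')\|&\le\|\Gamma_r(k)-\Gamma_r(h)\|+\|\Gamma_r(k)-\Gamma_r(h')\|\\&\le(\|k\|-\|h\|)+(\|k\|-\|h'\|)=\|h-h'\|.\end{aligned}$$

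Also $\|\Gamma_r(h)-\Gamma_{r'}(h)\|\le|r-r'|$. Since $h_{t+1}=\Gamma_{r_t}(h_t)+g_t$, summing these errors over the periods bounds both $\|h_t-h'_t\|$ and $\|\Gamma_{r_t}(h_t)-\Gamma_{r'_t}(h'_t)\|$ by $E$. Finally, $f_th_t=h_t-\Gamma_{r_t}(h_t)$. □

## 3 Routing ore for a fixed extraction schedule

In this section a rational extraction schedule is part of the input. The mining cost is then a constant, and we maximize the processing margin over $z^{\mathrm p}$, $z^{\mathrm s}$ and $f$.

### 3.1 Hardness

When high grade and low grade ore are mined together, two policies compete. One dumps the low grade ore and empties the stockpile early. The other keeps that ore and empties the stockpile later. We choose grades so that these policies tie and all intermediate policies are worse. The tonnage on the stockpile then adds up the choices.

Let positive integers $a_1,\dots,a_n$ and a target $b\le\sum_ka_k$ be an instance of the NP-complete problem SUBSET SUM [8]. Put

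$$T=4n+1,\qquad P=2n+1+\sum_ka_k,\qquad \kappa=\delta_T/2.$$

The odd periods before $T$ are *blocked*, and the other $2n+1$ periods are *free*. For $k\in[n]$ let

$$\alpha_k=\delta_{4k-2},\qquad\omega_k=\delta_{4k},\qquad\ell_k=\frac{\kappa}{\delta_{4k-1}},\qquad\chi_k=\frac{a_k(\kappa-\ell_k\omega_k)}{\alpha_k-\omega_k}.$$

Then $\ell_k<1$, $\ell_k\omega_k<\kappa<\ell_k\alpha_k$ and $\chi_k>0$.

The aggregates are listed in Table 2. They consist entirely of ore, each is mined in a single period, and $M$ is their total tonnage. There are no precedence constraints. We call all aggregates except the rich ones *ordinary*. Let $\bar v$ be the largest value of $|v_i-1|$ among ordinary aggregates, and set $K=(2+\bar v)/\gamma$.

| Aggregate | Mined in | Tonnage | Grade |
|---|---|---|---|
| $L_k$ | period $4k-3$ | $a_k$ | $1-\ell_k$ |
| $H_k$ | period $4k-3$ | $1$ | $1+\chi_k$ |
| $H'_k$ | period $4k-1$ | $1$ | $1+a_k$ |
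| neutral | each even period | $P$ | $1$ |
| neutral | period $T$ | $P-2n-b$ | $1$ |
| rich | each blocked period | $P$ | $K$ |

**Table 2.** The instance for Theorem 2.

**Theorem 2.** *Fix a rational $\beta\in(0,1)$. Given a standard instance with factor $\beta$, an extraction schedule and a rational $W$, it is NP-hard to decide whether the ore can be routed so that $NPV\ge W$.*

*Proof.* Use the instance above, with

$$W=KP\sum_{t\text{ blocked}}\delta_t+P\sum_{t\text{ free}}\delta_t-\kappa b+\sum_k(\chi_k\alpha_k+a_k\omega_k).$$

Consider any routing. Let $U_i=\sum_tq_{i,t}\le O_i$, let $Q_t$ be the ordinary ore processed in period $t$, and let $\sigma$ be the total rich ore not processed directly. By (6), $\sum_{t\text{ blocked}}Q_t\le\sigma$. By (9), the rich aggregates earn at most $KP\sum_{t\text{ blocked}}\delta_t-K\gamma\sigma$. The ordinary aggregates earn exactly

$$\sum_t(\delta_t-\kappa)Q_t+\sum_{i\text{ ordinary}}\big(\kappa U_i+(v_i-1)\Psi_i\big).$$

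Define $\tilde w$ and $\tilde\Lambda$ like $w$ and $\Lambda$, but with $f_t$ replaced by 0 in blocked periods. Let $i$ be an ordinary aggregate mined in a blocked period $s$. The vectors $(q_{i,t})_t$ and $(U_i\tilde w_{s,t})_t$ have the same sum. The second vanishes in blocked periods and dominates the first in free periods. As $0\le\delta_t\le1$, we get

$$|\Psi_i-\tilde\Lambda_sU_i|\le\sum_{t\text{ blocked}}q_{i,t}.$$

Replacing $\Psi_i$ by $\tilde\Lambda_sU_i$ for all such aggregates changes the earnings by at most $\bar v\sigma$. The blocked periods contribute at most $\sigma$ to $\sum_t(\delta_t-\kappa)Q_t$. By the choice of $K$,

$$NPV\le KP\sum_{t\text{ blocked}}\delta_t-\sigma+\sum_{t\text{ free}}(\delta_t-\kappa)Q_t+\kappa\sum_{i\text{ neutral}}U_i+\sum_kZ_k,\tag{10}$$

where, with $\lambda=\tilde\Lambda_{4k-3}$ and $\lambda'=\tilde\Lambda_{4k-1}$,

$$Z_k=(\kappa-\ell_k\lambda)U_{L_k}+(\kappa+\chi_k\lambda)U_{H_k}+(\kappa+a_k\lambda')U_{H'_k}.$$

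We have $\lambda'\le\omega_k$. Since $\lambda$ is a convex combination of $\alpha_k$ and $\lambda'$, also $\lambda'\le\lambda\le\alpha_k$.

Let $\psi(\lambda)=\chi_k\lambda+a_k(\kappa-\ell_k\lambda)_+$. This convex function equals $\chi_k\alpha_k$ at both $\omega_k$ and $\alpha_k$. Its kink lies strictly between these points, so it is smaller in between. For $\lambda<\omega_k$,

$$\psi(\lambda)\le\chi_k\alpha_k+a_k\ell_k(\omega_k-\lambda)<\chi_k\alpha_k+a_k(\omega_k-\lambda').$$

In all cases, therefore,

$$Z_k\le2\kappa+\psi(\lambda)+a_k\lambda'\le2\kappa+\chi_k\alpha_k+a_k\omega_k.$$

Equality throughout requires $U_{H_k}=U_{H'_k}=1$ and $(\lambda,U_{L_k})\in\{(\omega_k,a_k),(\alpha_k,0)\}$.

The neutral aggregates contain $(2n+1)P-2n-b$ tonnes, so (10) gives $NPV\le W$. If equality holds, then $\sigma=0$, the plant is full in every free period, all neutral aggregates and all $H_k,H'_k$ are processed, and $U_{L_k}\in\{0,a_k\}$. Counting the ordinary ore processed gives $\sum_kU_{L_k}=b$.

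Conversely, suppose $\sum_{k\in S}a_k=b$. Process the rich aggregates directly. Stockpile all $H_k$ and $H'_k$, and stockpile $L_k$ exactly when $k\in S$. Set $f_t=0$ in blocked periods and in the periods $4k-2$ with $k\in S$. Set $f_t=1$ otherwise.

In each free period, fill the plant with neutral ore and stockpile what is left. In an even period this replaces exactly the tonnage reclaimed. The stockpile therefore never exceeds $2n+b<P$ tonnes, and it holds $2n+b$ tonnes at the start of period $T$. The routing is feasible and makes every bound leading to $NPV\le W$ an equality. □

### 3.2 An approximation scheme

With extraction fixed, the past affects the future only through the tonnage and the total margin of the ore on the stockpile. This allows a dynamic program with a trimmed state space, a technique going back to Ibarra and Kim [10].

**Theorem 3.** *Let the capacities be arbitrary and the discount factors positive and nonincreasing. Given an extraction schedule and a rational $\varepsilon\in(0,1)$, a feasible routing with at least $1-\varepsilon$ times the optimal processing margin can be computed in time polynomial in the input size and $1/\varepsilon$.*

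*Proof.* Dump all aggregates with $v_i\le0$. With $f$ unchanged, this preserves feasibility and loses nothing. By (8) and $\delta_t\ge\Lambda_t\ge0$, we may assume that in period $t$ the best $d_t$ tonnes mined go to the plant and the next best $s_t$ tonnes go to the stockpile.

Let $V_t(d)$ be the total margin of the best $d$ tonnes mined in period $t$. This function is concave and nondecreasing, with $V_t(0)=0$. Let $o$ and $a$ be the tonnage and the total margin of the stockpile, and let $G$ be the discounted margin earned so far. The action $(f,d,s)$ puts the load $fo+d$ on the plant and changes the state by

$$\begin{aligned}o&\mapsto(1-f)o+s,\\ a&\mapsto(1-f)a+V_t(d+s)-V_t(d),\\ G&\mapsto G+\delta_t\big(fa+V_t(d)\big).\end{aligned}\tag{11}$$

Assume that the optimum $G^*$ is positive. Then some ore can be processed in some period, and processing only that ore shows $G^*\ge G_0$. Here $G_0$ is the product of $\delta_T$, the least positive margin, and the least positive number among the $O_iy_{i,t}$ and $P_t$. The final value of $G$ is Lipschitz in each action coordinate, with constant $C=\delta_1(\max_iv_i)(1+\sum_iO_i)$. Put

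$$\eta=\frac{\varepsilon}{6T},\qquad\zeta=\min\Big\{\frac\eta2,\frac{\eta G_0}{3TC}\Big\},\qquad\mathcal G=\{\zeta(1+\eta)^k:k=0,1,\dots\}.$$

We round an optimal sequence of actions in two steps. Each load, and also $G$, is a sum of nonnegative terms. Each term has one tonnage or margin factor and fewer than $T$ factors of the form $f_t$ or $1-f_t$.

First replace every $d_t$, $s_t$ or $f_t$ below $\zeta$ by 0, and every $f_t$ above $1-\zeta$ by 1. This loses at most $3TC\zeta\le\eta G^*$. As $1/(1-\zeta)\le1+\eta$, loads grow by a factor of at most $(1+\eta)^T$.

Next round the nonzero tonnages down to $\mathcal G$. For $0<f_t<1$, round $f_t/(1-f_t)$ down to $\mathcal G$, which changes $f_t$ and $1-f_t$ by factors of at most $1+\eta$. By concavity, neither $V_t(d_t)$ nor $V_t(d_t+s_t)-V_t(d_t)$ falls by a factor greater than $1+\eta$. The rounded sequence thus has loads at most $(1+\eta)^{2T}P_t$ and value at least $(1-\eta)(1+\eta)^{-T}G^*$.

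The algorithm starts from the zero state. In period $t$ it applies to each retained state every action on these grids that respects the available ore and has load at most $(1+\eta)^{3T}P_t$. In period $T$ it also requires $f=1$ and $s=0$. It then retains one state in each occupied cell, where a cell is a product of three sets of the form $\{0\}$ or $[(1+\eta)^k,(1+\eta)^{k+1})$ with $k\in\mathbb Z$.

Nonzero grid tonnages, out-fractions and complements of out-fractions are at least $\zeta/2$. Hence the logarithms of nonzero state coordinates are polynomially bounded. So are the numbers of cells and actions, and the bit lengths.

By induction from (11), after $t$ periods some retained state has $o$ at most $(1+\eta)^t$ times, and $a$ and $G$ at least $(1+\eta)^{-t}$ times, the values for the rounded sequence. In particular, the next rounded action passes the load test at that state.

Take the best final state and divide its $z^{\mathrm p}$ and $z^{\mathrm s}$ by $(1+\eta)^{3T}$, keeping $f$. This routing is feasible, with value at least $(1-\eta)(1+\eta)^{-5T}G^*\ge(1-\varepsilon)G^*$. □

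## 4 Encoding a polynomial

### 4.1 Overview

We now allow $y$ to vary. Let

$$F(u)=\sum_k\theta_k\prod_{l=1}^{d_k}u_{j(k,l)},\qquad u\in[0,\tfrac12]^n,\tag{12}$$

with rational $\theta_k$ and $d_k\ge1$. The input lists the factors of each term individually. Omitting the constant term is harmless. By adding terms with coefficient zero, we may assume that every variable occurs.

The stockpile will do the multiplication. Suppose it holds one tonne, and let $\xi\in[0,1]$. Reclaim $1-\xi$ tonnes, add one tonne, and reclaim $\xi$ tonnes. It again holds one tonne, and the surviving fraction of its original content is

$$u=\frac{\xi}{1+\xi}\in[0,\tfrac12].$$

Repeating these steps produces a monomial. To isolate the monomial in the NPV, we run the process twice, with grade perturbations of opposite signs, and delay the final reclaim of the second run by one period.

All occurrences of a variable must use the same $\xi$. We enforce this with a cycle of aggregates, each divided between two periods and coupled to its neighbours by the mining capacity.

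The grade perturbations are so small that they only select among the optimal plans of the unperturbed mine. This is the exact perturbation principle familiar from linear programming [12]. Our setting is nonconvex, so we prove the required estimate directly.

### 4.2 The instance

Each term of (12) receives a *positive block* of periods followed by a *negative block*. A block starts with a *loading period*. For each factor $u_j$ of the term, it continues with a *first tap* of $j$, a loading period and a *second tap* of $j$. It ends with two *final periods*. Thus

$$T=6\sum_k(d_k+1).$$

Table 3 assigns residual capacities $\bar M_t$ and $\bar P_t$ to the periods.

| Period | $\bar M_t$ | $\bar P_t$ |
|---|---|---|
| loading period | 1 | 0 |
| first or second tap | 2 | 2 |
| final periods of a positive block | 0, 0 | 1, 0 |
| final periods of a negative block | 0, 0 | 0, 1 |

**Table 3.** Residual capacities.

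The instance is standard with factor $\beta$. We set

$$M=5T,\qquad P=3,\qquad K=\frac{9T}{\gamma},\qquad\Theta=1+\max_k|\theta_k|,\qquad\nu=\frac{\gamma^3}{42\,\Theta T^2}.$$

There are three kinds of aggregates. Each aggregate has an intended *window* of periods.

*Feeds.* Each loading period $t$ has a feed with $R_i=O_i=1$ and window $[t,t]$. Its grade is 1, unless it is the first feed of its block. That feed is the *tracer* of the block and has grade $1+\nu\tau_i$, where

$$\tau_i=\pm\frac{\theta_k}{(1-\beta)\delta_{t^*}}.$$

The sign is that of the block, and $t^*$ is its first final period. Since $|\tau_i|\le\Theta/\gamma$, tracer grades lie in $(0,2)$.

*Links.* In time order, the taps of a variable alternate between first and second taps. Join each tap (the *tail*) to the next tap of the same variable (the *head*) by a link. Join the last tap to the earliest one in the same way. The window $[s_i,e_i]$ of link $i$ is the interval whose endpoints are its two taps. We set

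$$R_i=2,\qquad O_i=\begin{cases}2&\text{if its tail is a first tap,}\\1&\text{otherwise,}\end{cases}\qquad A_i=O_i+2(3-\delta_{s_i}-\delta_{e_i}).$$

Note that $v_i-1\ge1$ for every link.

*Layers.* Each period $t$ has a waste layer $X_t$ and a rich layer $Y_t$, both with window $[t,t]$. The rich layer consists of $3-\bar P_t\ge1$ tonnes of ore of grade $K$. The waste layer has no ore and $M-\bar M_t-(3-\bar P_t)\ge M-4$ tonnes of rock.

Feeds and links are called *ordinary*. The precedence relations, with arrows pointing from predecessor to successor, are

$$X_1\to Y_1\to X_2\to Y_2\to\dots\to X_T\to Y_T,$$

together with $X_s\to i\to Y_e$ for each ordinary aggregate $i$ with window $[s,e]$.

There are fewer than $T$ ordinary aggregates, and they contain at most $8T$ units of metal. Their total ore is exactly $\sum_t\bar P_t$: in each block, every factor accounts for four tonnes and the tracer for one more.

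Let $Q_t$ be the ordinary ore processed in period $t$. Every plan satisfies

$$NPV=K\sum_t\Psi_{Y_t}+\sum_t\delta_tQ_t+\sum_{\text{links}}(v_i-1)\Psi_i+\nu\sum_{\text{tracers}}\tau_i\Psi_i.\tag{13}$$

The metal content of the links is chosen because of the identity

$$\delta_t(3-\delta_s-\delta_e)=\mu_t-\delta_s\delta_e-(\delta_s-\delta_t)(\delta_t-\delta_e),\qquad\mu_t:=3\delta_t-\delta_t^2.\tag{14}$$

If mining capacity is priced at $\mu_t$, a link is indifferent between the ends of its window and does strictly worse inside it. Links of different variables can therefore overlap in time without interfering. Put

$$W=K\sum_t\delta_t(3-\bar P_t)+\sum_t\delta_t\bar P_t+2\sum_{\text{taps}}\mu_t-2\sum_{\text{links}}\delta_{s_i}\delta_{e_i}.$$

### 4.3 Reference plans

For $u\in[0,\frac12]^n$, let $\xi_j=u_j/(1-u_j)$. The *reference plan* $\pi(u)$ is defined as follows.

(i) Mine each layer and feed in its own period.

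(ii) Mine the fraction $\xi_j$ of each link of variable $j$ at its tail, and the rest at its head.

(iii) Process rich layers and links directly, and stockpile all feeds.

(iv) In each period, reclaim the tonnage needed to fill the plant.

Its binary variables are $x^*$, where $x^*_{i,t}=1$ exactly when the window of $i$ ends at or before $t$. They do not depend on $u$.

**Lemma 4.** *The plan $\pi(u)$ is feasible, has $f_t=u_j$ at every second tap $t$ of variable $j$, and has $NPV=W+\nu F(u)$.*

*Proof.* Constraints (1) and (2) hold by the definition of the windows. At a tap of $j$, the links use $2\xi_j+2(1-\xi_j)=2$ tonnes of mining capacity. Hence (3) holds with equality in every period.

The links supply $1+\xi_j$ tonnes of ore at a first tap and $2-\xi_j$ tonnes at a second tap. The amounts reclaimed there are therefore $1-\xi_j$ and $\xi_j$. Each block starts by loading one tonne onto an empty stockpile. For each factor $u_j$, the tonnage then passes through

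$$1\to\xi_j\to1+\xi_j\to1.$$

The last tonne is reclaimed in the final period with $\bar P_t=1$. So the plan is feasible, and the out-fraction at a second tap is $\xi_j/(1+\xi_j)=u_j$.

Links are mined only at the ends of their windows. By (14), the first three terms of (13) therefore sum to $W$.

Each factor $u_j$ multiplies the amount of tracer on the stockpile by $u_j$. Thus $\Pi_k=\prod_lu_{j(k,l)}$ tonnes of tracer reach the final periods of a block of term $k$. Before their final periods, the two blocks are time shifts of each other. For a common function $\phi_k$, their tracers have

$$\Psi_i/\delta_{t^*}=\phi_k(u)+\Pi_k\qquad\text{and}\qquad\Psi_i/\delta_{t^*}=\phi_k(u)+\beta\Pi_k,$$

respectively. Together they contribute $\theta_k\Pi_k$ to $\sum_i\tau_i\Psi_i$. □

### 4.4 Optimality of the reference plans

The layers $X_1,\dots,X_t$ contain at least $t(M-4)>(t-1)M$ tonnes of rock. So $X_t$ cannot be finished before period $t$, and no rich layer or ordinary aggregate can be mined before its window. If $\sigma_t$ is the ore of $Y_t$ that is not processed directly in period $t$, it follows that

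$$\Psi_{Y_t}\le\delta_t(3-\bar P_t)-\gamma\sigma_t.\tag{15}$$

Call a plan *punctual* if it mines part of $Y_t$ in period $t$, for every $t$. A plan that is not punctual has some $\sigma_t\ge1$. It loses at least $K\gamma=9T$ on the rich layers, while the ordinary aggregates can earn at most $8T$. It is therefore worse than every reference plan.

In a punctual plan, (2) forces every ordinary aggregate to be mined completely within its window. Let $\rho_t$ be the link rock mined in period $t$. Let $\bar\rho_t$ be 2 at taps and 0 elsewhere, and put

$$S_t=\sum_{t'\le t}(\bar\rho_{t'}-\rho_{t'}),\qquad\text{so that }S_0=S_T=0.$$

Let $I$ be the total link rock mined strictly inside the respective windows, and let $J$ be the total link ore not processed directly. The *defect* of the plan is

$$D=I+J+\sum_t\big(\sigma_t+|S_t|+|\bar P_t-Q_t|\big).$$

The next two lemmas show that the defect costs more than it can gain through the tracers.

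**Lemma 5.** *In a punctual plan, the first three terms of (13) sum to at most $W-\gamma^2D$.*

*Proof.* By the end of period $t$, the plan has mined all layers and feeds of periods $1,\dots,t$, except for at most $\sigma_t$ tonnes of $Y_t$. Summing (3) over these periods gives $S_t\ge-\sigma_t$. Constraint (6) gives $\bar P_t-Q_t\ge-\sigma_t$.

For $s<t<e$, the last product in (14) is at least $\gamma^2$. By (9), (14) and $v_i-1\ge1$,

$$\sum_{\text{links}}(v_i-1)\Psi_i\le\sum_t\mu_t\rho_t-2\sum_{\text{links}}\delta_{s_i}\delta_{e_i}-\gamma^2I-\gamma J.$$

Summation by parts gives

$$\sum_t\mu_t\rho_t=2\sum_{\text{taps}}\mu_t-\sum_{t<T}(\mu_t-\mu_{t+1})S_t.$$

Together with (15), this shows that the three terms fall short of $W$ by at least

$$K\gamma\sum_t\sigma_t+\sum_t\delta_t(\bar P_t-Q_t)+\sum_{t<T}(\mu_t-\mu_{t+1})S_t+\gamma^2I+\gamma J.\tag{16}$$

Both $\delta_t$ and $\mu_t-\mu_{t+1}=(\delta_t-\delta_{t+1})(3-\delta_t-\delta_{t+1})$ lie in $[\gamma,3]$. For $\lambda\in[\gamma,3]$ and $a\ge-\sigma_t$, we have $\lambda a\ge\gamma|a|-4\sigma_t$. Apply this to the second and third sums in (16). Since $K\gamma-8\ge1$, expression (16) is at least $\gamma^2D$. □

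**Lemma 6.** *For every punctual plan there is $u\in[0,\frac12]^n$ such that*

$$\nu\,\Big|\sum_{\text{tracers}}\tau_i\Psi_i-F(u)\Big|\le\tfrac12\gamma^2D.$$

*If $D=0$, the plan has the same $y$ and the same ore flows as $\pi(u)$.*

*Proof.* Let $a_i$ and $b_i$ be the fractions of link $i$ mined at its tail and head. Let $I_i$ be its rock mined strictly inside its window, so that $2a_i+2b_i+I_i=2$. Let $I^t$ be the part of $I$ mined in period $t$.

If tap $t$ is the head of $i$ and the tail of $i'$, then

$$2b_i+2a_{i'}+I^t=\rho_t=2+S_{t-1}-S_t.$$

Hence

$$2(a_{i'}-a_i)=S_{t-1}-S_t+I_i-I^t.\tag{17}$$

For each variable $j$, let $\xi_j$ be the tail fraction of one of its links, and set $u_j=\xi_j/(1+\xi_j)$. Summing (17) along the cycle shows that every link of $j$ satisfies

$$|a_i-\xi_j|\le\sum_t|S_t|+I\le D,\qquad|b_i-(1-\xi_j)|\le\tfrac32D.$$

In any period, the link ore mined thus differs from that in $\pi(u)$ by at most $2D+3D+I\le6D$. The link ore processed directly differs by at most $6D+J\le7D$.

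Feeds are mined in periods with $\bar P_t=0$, so at most $D$ tonnes of them are processed directly in total. The ordinary ore that is dumped amounts to $\sum_t(\bar P_t-Q_t)\le D$. Hence at most $2D$ tonnes of feed fail to reach the stockpile, and at most $J\le D$ tonnes of link ore enter it.

Apply Lemma 1 to the ordinary aggregates, with $\pi(u)$ as the second plan. We have just shown that $\sum_t\|g_t-g'_t\|\le3D$. The reclaimed tonnage $r_t$ equals $Q_t$ minus the link and feed ore processed directly. So $|r_t-r'_t|\le D+7D+D=9D$. As $T\ge12$, we get $E\le10TD$.

The reclaimed vectors therefore differ by at most $20TD$ in each period. Allowing for tracer processed directly, we obtain

$$\sum_{\text{tracers}}|\Psi_i-\Psi'_i|\le20T^2D+D\le21T^2D.$$

The proof of Lemma 4 shows that $\sum_i\tau_i\Psi'_i=F(u)$. The claimed bound now follows from $|\tau_i|\le\Theta/\gamma$ and the choice of $\nu$.

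If $D=0$, these estimates and Lemma 1 show that the rich layers and ordinary aggregates are mined and routed as in $\pi(u)$. Together with $X_1,\dots,X_t$, they then exhaust the mining capacity of the first $t$ periods, for each $t$. So the waste layers are also mined as in $\pi(u)$. □

We can now state the main result.

**Theorem 7.** *Given a polynomial $F$ as in (12) and a rational $\beta\in(0,1)$, one can compute in polynomial time a standard instance with factor $\beta$, a binary vector $x^*$, and rationals $W$ and $\nu>0$, with the following properties.*

*(i) The instance has $T=6\sum_k(d_k+1)$ periods and fewer than $3T$ aggregates.*

*(ii) Its optimal NPV is $W+\nu\max\{F(u):u\in[0,\frac12]^n\}$, and this value is attained with $x=x^*$.*

*(iii) The set of optimal material flows, meaning $y$ together with the ore flows, is homeomorphic to the set of maximizers of $F$. The coordinate $u_j$ is the out-fraction at any second tap of $j$.*

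*Proof.* The size and the running time are clear from Section 4.2. An optimal plan exists by compactness, and it is punctual. By Lemmas 4, 5 and 6, there is $u$ such that

$$NPV\le W+\nu F(u)-\tfrac12\gamma^2D=NPV(\pi(u))-\tfrac12\gamma^2D.$$

Optimality forces $D=0$, so the plan has the material flows of $\pi(u)$. By Lemma 4, $u$ maximizes $F$, and every maximizer gives an optimal plan. Finally, the material flows of $\pi(u)$ depend continuously and injectively on $u$, and the set of maximizers is compact. □

### 4.5 Consequences

The problem ETR-INV asks whether a system of equations of the forms $X=1$, $X+Y=Z$ and $XY=1$ has a solution with all variables in $[\frac12,2]$. It is $\exists\mathbb R$-complete [1, Theorem 7 of the arXiv version].

**Corollary 8.** *Fix a rational $\beta\in(0,1)$. Deciding whether a standard instance with factor $\beta$ has a plan whose NPV is at least a given rational is $\exists\mathbb R$-complete. This remains true when the binary variables are prescribed, and hardness holds even if the prescribed values are optimal.*

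*Proof.* For membership, write integrality as $x_{i,t}^2=x_{i,t}$. For hardness, replace the $j$th variable of an ETR-INV system by $\frac12+3u_j$. Let $\Sigma(u)$ be the sum of the squared residuals, a polynomial of degree at most four. Apply Theorem 7 to $F=\Sigma(0)-\Sigma$. The system is solvable exactly when the optimal NPV is at least $W+\nu\Sigma(0)$. □

When the discount rate is small, the gap in the construction is only polynomially small. This separates the problem from that of Theorem 3.

**Corollary 9.** *Unless P = NP, there is no FPTAS for standard instances with $\beta$ in the input, even when optimal values of the binary variables are supplied.*

*Proof.* Given a graph without isolated vertices, let

$$F(u)=\sum_{\text{edges }\{j,j'\}}(2u_j+2u_{j'}-8u_ju_{j'}).$$

Since $F$ is multilinear, its maximum is attained at a vertex of the box. It equals the size of a maximum cut, which is NP-hard to compute [8].

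Keep the terms separate, so that $\Theta=9$, and take $\beta=1-1/T$. Then $\gamma\ge1/(4T)$, so $1/\nu=O(T^5)$. The optimal NPV is at most $3TK+8T=O(T^3)$. A relative error of $c_0T^{-8}$, for a sufficiently small constant $c_0$, gives an absolute error below $\nu/2$. This determines the size of a maximum cut. □

The remaining consequences need no complexity assumption.

**Corollary 10.** *Fix a rational $\beta\in(0,1)$. There are standard instances with factor $\beta$ of each of the following kinds.*

*(i) An instance with 36 periods whose optimal NPV is irrational.*

*(ii) For any algebraic $\alpha\in[0,\frac12]$, an instance with a period $t$ such that $f_t=\alpha$ in every optimal plan.*

*(iii) For any $n$, an instance with $O(n)$ periods in which every optimal plan has an out-fraction of algebraic degree $2^{n-1}$.*

*(iv) For any nonempty finite simplicial complex, an instance whose set of optimal material flows is homeomorphic to it.*

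*Proof.* For (i), take $F=u-2u^3$, whose maximum on $[0,\frac12]$ is $\sqrt6/9$. In the other cases take $F=\Sigma(0)-\Sigma$, where $\Sigma$ is the sum of the squared residuals of the following systems.

For (ii), let $\varphi$ be the minimal polynomial of $\alpha$, and let $[a,b]$ be a rational interval isolating $\alpha$. Use $\varphi(u_1)=0$ and $u_1=a+2(b-a)u_2$.

For (iii), use $u_1=\frac14$ and $2u_j=(2u_{j+1})^2$ for $j<n$. Then $1/(2u_n)$ is the positive $2^{n-1}$th root of 2.

For (iv), take one variable for each vertex. Use $\sum_ju_j=\frac12$, and $\prod_{j\in S}u_j=0$ for every set $S$ of vertices that is not a face. □

A finite branch-and-bound tree with rational linear relaxations proves a rational upper bound. By Corollary 10(i), no such tree can close the gap to zero on every instance. Thus no choice of rational thresholds, cuts or discretisation levels makes the method of [3] finite and exact.

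Our instances are artificial, and for fixed $\beta$ the hardness results concern exact optimality. They are consistent with the good performance at tolerances of 0.1% reported in [3]. We do not know whether the problem of Theorem 2 belongs to NP, or whether Theorem 7 holds without precedence constraints.

## A List of Notation

| Symbol | Meaning |
|---|---|
| $R_i,\ O_i,\ A_i,\ v_i$ | rock, ore, metal and margin per tonne of aggregate $i$ |
| $M_t,\ P_t,\ \delta_t$ | mining capacity, processing capacity and discount factor |
| $\beta,\ \gamma$ | factor of a standard instance, and $\beta^T(1-\beta)$ |
| $f_t$ | out-fraction of the stockpile |
| $h_{i,t},\ q_{i,t}$ | ore of aggregate $i$ on the stockpile, and ore processed |
| $\Lambda_t$ | mean discount factor of ore stockpiled in period $t$ |
| $\Psi_i$ | discounted processed tonnage of aggregate $i$ |
| $\bar M_t,\ \bar P_t$ | capacities left by the layers in Section 4 |
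| $\pi(u),\ D$ | reference plan, and defect of a punctual plan |

**Table 4.** List of notation.
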